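# False Alarms: Bounding HardFlow's Interventions via a Maximal Inequality for Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** HardFlow corrects a flow-matching trajectory whenever its predicted terminal sample violates a constraint. How often does this happen when almost all of the data are feasible? Along a stochastic sampler the prediction is a martingale, and Doob's inequality gives an answer. Along the deterministic sampler that HardFlow uses, it is not. We prove that, for any data in any dimension, the deterministic sampler visits prescribed sets at one of $N$ uniform steps at most $O(\log N)$ times as often as the stochastic sampler. The logarithm is optimal. We also prove Doob's weak-type inequality along the whole trajectory with constant $O(\log d)$, for every data distribution on $\mathbb R^d$. These results bound HardFlow's intervention probability and its distribution shift. No dimension-free version holds. There are data that violate a linear constraint with probability $O(1/\sqrt{\log N})$, yet on 99% of trajectories the exact model is at some step 99% certain of a violation.

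**Index Terms.** Flow matching, constrained sampling, posterior mean, maximal inequalities, hitting probabilities.

## I. Introduction

Training-free guidance often acts on a prediction of the sample before the sample exists. HardFlow, introduced by Li, Alim, and Azizan [1], applies this idea to hard constraints. At each step it computes the posterior mean of the terminal state and moves that prediction into the feasible set. Its stated design principle is minimal intervention: when there is no cost, the sampler should be left alone unless the constraint requires a change.

The prediction is inspected $N$ times, however, and one infeasible prediction triggers a correction even if the trajectory would have ended safely. A union bound allows these false alarms to accumulate linearly in $N$. A martingale inequality would remove this factor, but the posterior mean is a martingale only along the stochastic sampler. HardFlow uses the deterministic one, whose path law is singular with respect to the stochastic path law.

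We show that the two samplers can nevertheless be compared on every alarm event. Our contributions are as follows.

- We bound hitting probabilities of the deterministic sampler by $O(\log N)$ times those of the stochastic sampler. No regularity of the data or of the sets is needed.
- We prove a continuous-time Doob inequality with constant $O(\log d)$ for arbitrary data.
- We derive minimal-intervention guarantees for HardFlow. For log-concave data and a linear constraint, its total variation shift is optimal up to an absolute constant.
- We show that the comparison is sharp, and that Doob's inequality has no dimension-free analogue along the flow.

## II. Related Work

**Constrained sampling.** The guarantees in [1] concern terminal feasibility and the control objective. MintFlow [2] bounds the Wasserstein shift by the size of its correction, with a factor exponential in a Lipschitz constant. Neither paper bounds how often a correction is made.

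**Deterministic and stochastic sampling.** The probability-flow ODE [3], [4] has the same marginals as the reverse diffusion, whose posterior martingale underlies stochastic localization [5]. The closest pathwise estimate we know is due to Gao and Jiao [6, Lemma 6.1]. They control posterior exponential moments of the noise on a bounded range of noise levels by differentiating along the ODE. We treat all observables and all noise levels. For general sets, we know of no earlier comparison beyond the union bound.

**Maximal inequalities.** For Gaussian data, our maximal function is that of the Ornstein–Uhlenbeck (OU) semigroup. Stein [7] bounded it on $L^p$ for $p>1$, and Sjögren [8] proved weak type $(1,1)$ in each fixed dimension. Spector and Stockdale [9] recently obtained the weak-type constant $O(\log d)$ for the heat semigroup, which Theorem 2 contains as a limiting case. Like them, we borrow Stein's device of comparing with time averages through a square function. We apply it to first-hit probabilities, which allows arbitrary data.

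**Hitting probabilities and counterexamples.** First-hit decompositions and critical Cantor sets are classical in potential theory [10], [11]. Our second example uses slow rotation with little loss, familiar from quantum Zeno dragging [12]. Products of conditional expectations are also known to misbehave pointwise [13]. Our task is to realize such a rotation in an ordinary flow-matching model.

## III. Background

Let $X_1\sim\mu$ have a finite first moment on $\mathbb R^d$, and let $X_0\sim\gamma=\mathcal N(0,I)$ be independent of it. Set $X_t=tX_1+(1-t)X_0$, and define
$$\mathcal M_t(x)=\mathbb E[X_1\mid X_t=x],\qquad U_tf(x)=\mathbb E[f(X_1)\mid X_t=x].$$
The *nominal trajectory* is the random solution of
$$\dot x_t=\frac{\mathcal M_t(x_t)-x_t}{1-t},\qquad 0<t<1,$$
that has the same marginals as $X_t$. Its expected length is at most $\mathbb E|X_1-X_0|$, so it has endpoints $x_0\sim\gamma$ and $x_1\sim\mu$.

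The *stochastic sampler* is the exact reverse diffusion
$$\widetilde X_t=t\big(X_1+B_{(1-t)^2/t^2}\big),$$
where $B$ is an independent Brownian motion. It has the same marginals, and $U_tf(\widetilde X_t)$ is a martingale. For $f\ge0$, Doob's inequality gives
$$\mathbb P\Big(\sup_t U_tf(\widetilde X_t)\ge\lambda\Big)\le \frac{\mathbb Ef(X_1)}{\lambda}.\tag{1}$$

We write $\tau(t)=\log\frac{t}{1-t}$. Other monotone affine schedulers give the same processes after rescaling space and using $\tau$ as time. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

## IV. Problem Formulation

Let $\mathcal S=\{h\le0\}$ be closed and nonempty, and let $t_i=i/N$ with $N\ge2$. HardFlow allows any solver between steps, and we take the exact flow. With zero cost, it advances its state to $\bar x$ at time $t_i$ and then applies
$$\bar x\ \longmapsto\ \bar x+t_i\big(\operatorname{Proj}_{\mathcal S}\mathcal M_{t_i}(\bar x)-\mathcal M_{t_i}(\bar x)\big).$$
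It therefore follows the nominal trajectory until the first infeasible prediction.

**Problem 1 (Intervention probability).** Bound
$$p_{\rm ODE}=\mathbb P\big(\mathcal M_{t_i}(x_{t_i})\notin\mathcal S\text{ for some }1\le i\le N\big).$$
How much larger can it be than $p_{\rm SDE}$, the same probability for $\widetilde X$?

HardFlow's output is feasible, and it equals $x_1$ when there is no intervention. Its law $\tilde\mu$ therefore satisfies
$$\mu(\mathcal S^c)\le d_{\rm TV}(\tilde\mu,\mu)\le p_{\rm ODE}.\tag{2}$$

Define the convex violation risk
$$\mathcal R=\inf\{\mathbb E\varphi(X_1):\ \varphi\ge0\text{ convex},\ \varphi\ge1\text{ on }\mathcal S^c\}.$$
For scalar convex $h$, one may take $\varphi=(1+h/\eta)_+$ with any margin $\eta>0$. Jensen's inequality and (1) give $p_{\rm SDE}\le\mathcal R$. The union bound gives only $p_{\rm ODE}\le Np_{\rm SDE}$.

## V. Theoretical Analysis

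We first compare the two samplers and then return to HardFlow. The proofs are in Appendix A.

**Theorem 1.** Let $0<t_1<\dots<t_n<1$ be any times with $\tau(t_{i+1})-\tau(t_i)\ge\delta$, where $0<\delta\le1$. For every $d$, every $\mu$, and all Borel sets $F_i\subset\mathbb R^d$,
$$\mathbb P(\exists i:\ x_{t_i}\in F_i)\le 11\Big(5+\log\frac1\delta\Big)\,\mathbb P(\exists i:\ \widetilde X_{t_i}\in F_i).$$

Thus every tail bound for a maximum along the stochastic sampler transfers to the deterministic sampler on a grid. For posterior expectations, the loss stays bounded as the grid is refined.

**Theorem 2.** For every $\mu$ on $\mathbb R^d$, every Borel $f\ge0$, and every $\lambda>0$,
$$\mathbb P\Big(\sup_{0<t<1}U_tf(x_t)>\lambda\Big)\lesssim\log(2d)\,\frac{\mathbb Ef(X_1)}{\lambda}.$$

**Remark 1.** Take $\mu=\mathcal N(0,R^2I)$, multiply both sides by $(2\pi R^2)^{d/2}$, and let $R\to\infty$. The posteriors become heat kernels centered at $x_1$, and Fatou's lemma recovers [9, Theorem 1.2].

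For log-concave data, a second-moment version has no loss.

**Proposition 1.** If $\mu$ is log-concave and $f\geq 0$, then $\mathbb P(\sup_{0<t<1}U_tf(x_t)>\lambda)\lesssim\mathbb Ef(X_1)^2/\lambda^2$.

Together, these results answer Problem 1.

**Corollary 1 (Minimal intervention).**

1. For all $\mu$ and $\mathcal S$, we have $p_{\rm ODE}\le(56+11\log N)\,p_{\rm SDE}$.
2. For all $\mu$ and $\mathcal S$, we have $p_{\rm ODE}\lesssim\log(2\min\{N,d\})\,\mathcal R$.
3. If $\mu$ is log-concave and $\mathcal S$ is an intersection of closed half-spaces $\mathcal H_1,\dots,\mathcal H_m$, then $p_{\rm ODE}\lesssim\sum_l\mu(\mathcal H_l^c)$.

**Remark 2.** For one half-space, part 3 and (2) give $d_{\rm TV}(\tilde\mu,\mu)\asymp\mu(\mathcal S^c)$, uniformly in $N$ and $d$. No sampler with feasible output can have a shift below $\mu(\mathcal S^c)$.

## VI. Worst-Case Examples

The proofs for this section are in Appendix B.

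### A. Gaussian Data with Obstacles

**Theorem 3.** For every large $N$, there are a dimension $d$ and a closed set $\mathcal S\subset\mathbb R^d$ such that, for $\mu=\gamma$,
$$p_{\rm ODE}\ge\tfrac13,\qquad p_{\rm SDE}\lesssim 1/\log N.$$

The worst-case ratio in Problem 1 is therefore $\Theta(\log N)$.

### B. A Linear Constraint

**Theorem 4.** For every large $N$, there are a dimension $d$, a compactly supported $\mu$ on $\mathbb R^d$, and a linear function $f$ with $f(X_1)\in\{0,1\}$ almost surely, such that
$$\mu(f=1)\le\frac{40}{\sqrt{\log N}},\qquad \mathbb P\Big(\max_{N/2<i<N}f(\mathcal M_{t_i}(x_{t_i}))>0.99\Big)>0.99.$$

**Remark 3.** For $\mathcal S=\{f\le\frac12\}$, the number $f(\mathcal M_t)$ is the exact posterior probability of a violation. Here $p_{\rm ODE}>0.99$ while $\mathcal R\le80/\sqrt{\log N}$. So the logarithm in Theorem 2 or in part 2 of Corollary 1 cannot be replaced by a constant. Activating the control only in the second half of the steps, the default in [1], does not prevent these alarms.

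## VII. Limitations and Future Work

First, we assume the exact velocity field and exact integration between steps. Learning error and Euler error are not covered.

Second, the comparison of the samplers is sharp, but we have not determined the best Doob constant. On the uniform grid it lies between orders $\sqrt{\log N}$ and $\log N$. In continuous time it is $O(\log d)$ and unbounded, with no explicit lower rate in $d$.

Third, the examples are asymptotic. They count interventions and do not measure their size.

## VIII. Conclusion

The predicted terminal sample is not a martingale along the flow-matching ODE, and in high dimension it can be confidently wrong on nearly every trajectory. Even so, monitoring it raises at most logarithmically more alarms than under stochastic sampling. This gives HardFlow's minimal-intervention principle a quantitative form.

## Appendix A. Proofs for Theoretical Results

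### A. Preliminaries

Use $\tau$ as time. Put $X=X_1$, $z_\tau=x_t/(1-t)$, and
$$Z_\tau=\frac{\widetilde X_t}{1-t}=e^\tau X+\xi_\tau,\qquad \xi_\tau=e^\tau B_{e^{-2\tau}}\sim\gamma.$$
Let $\bar\xi_\tau(z)=\mathbb E[\xi_\tau\mid Z_\tau=z]$ and $Q_\tau(z)=\mathbb E[|\xi_\tau|^2\mid Z_\tau=z]$. The ODE becomes
$$\dot z_\tau=z_\tau-\bar\xi_\tau(z_\tau).\tag{3}$$
Jensen's inequality gives $e^{Q_\tau(z)/2}\le1/\int e^{-|z-e^\tau x|^2/2}\mu(dx)$. Hence the smooth field (3) has linear growth, locally uniformly in $\tau$, and its flow is global.

For a family of functions $g_\tau$, we write $g(\tau)=g_\tau(z_\tau)$ and $\dot g(\tau)$ for its derivative. Expectations such as $\mathbb Eg_\tau$ are taken under the common law of $z_\tau$ and $Z_\tau$.

Let $P_r$ be the OU semigroup, with generator $\mathcal L=\Delta-y\cdot\nabla$. Run backward in time, $Z$ is an OU process. So if an event $E$ is determined by $(Z_\sigma)_{\sigma\le s}$ and $\phi(Z_s)=\mathbb P(E\mid Z_s)$, then
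$$\mathbb P(E\mid Z_\tau)=P_{\tau-s}\phi(Z_\tau),\qquad\tau\ge s.\tag{4}$$

**Lemma 1.** Let $\phi$ be bounded and Borel, and let $g_\tau=P_{\tau-s}\phi$. There are $c_k\ge0$ with $\sum_{k\ge0}c_k=\mathbb E\phi(Z_s)^2$ such that, for $r=\tau-s>0$,
$$\mathbb Eg_\tau^2=\sum c_ke^{-2kr},\qquad \mathbb E|\nabla g_\tau|^2=\sum kc_ke^{-2kr},\qquad \mathbb E\dot g(\tau)^2\le\sum k^2c_ke^{-2kr}.$$

*Proof.* Put $\phi^x(y)=\phi(e^sx+y)$. Mehler's formula gives $g_\tau(e^\tau x+y)=P_r\phi^x(y)$. Let $c_k$ be the squared $L^2(\gamma)$ norm of the degree-$k$ Hermite component of $\phi^x$, averaged over $x\sim\mu$. The two identities follow. By (3),
$$\dot g(\tau)=(\Delta g_\tau-\bar\xi_\tau\cdot\nabla g_\tau)(z_\tau)=\mathbb E\big[\mathcal LP_r\phi^X(\xi_\tau)\mid Z_\tau=z\big]\Big|_{z=z_\tau}.$$
Jensen's inequality gives the last bound. ∎

The next lemma controls the influence of the distant past.

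**Lemma 2.** Let $T$ be a stopping time of $Z$ that is bounded below, and let $p=\mathbb P(T<\infty)$. Using (4), define $O_\tau(z)=\mathbb P(T\le\lfloor\tau\rfloor-1\mid Z_\tau=z)$. Then
$$\mathbb P\Big(\sup_\tau O(\tau)\ge\tfrac12\Big)\le10p,\qquad\int_{\mathbb R}\mathbb E|\nabla O_\tau|^2d\tau\le p.$$

*Proof.* For integers $j\le\tau$, let $g^j_\tau=\mathbb P(j-1<T\le j\mid Z_\tau=\cdot)$, with mean $p_j$. Then $O_\tau=\sum_{j\le\tau-1}g_\tau^j$. For $r=\tau-j\ge1$, we have $k^2e^{-2kr}\le e^{-2r}$ for all $k$. Lemma 1 therefore bounds both $\mathbb E\dot g^j(\tau)^2$ and $\mathbb E|\nabla g^j_\tau|^2$ by $e^{-2r}p_j$.

Set $G_j^2=\int_{j+1}^\infty e^{\tau-j}\dot g^j(\tau)^2d\tau$, so that $\mathbb EG_j^2\le p_j/e$. By Cauchy–Schwarz, the limit $g^j(\infty)$ exists almost surely, and $g^j(\tau)\le g^j(\infty)+e^{-(\tau-j)/2}G_j$ for $\tau\ge j+1$. By bounded convergence, $\mathbb Eg^j(\infty)=p_j$. Since $\sum_{j\le\tau-1}e^{-(\tau-j)}<1$,
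$$\sup_\tau O(\tau)\le\sum_jg^j(\infty)+\Big(\sum_jG_j^2\Big)^{1/2}.$$
Markov's inequality at level $\frac14$ for each term gives $4p+16p/e\le10p$. For the second claim, integrate $|\nabla O_\tau|^2\le\sum_{j\le\tau-1}e^{\tau-j}|\nabla g^j_\tau|^2$. ∎

### B. Proof of Theorem 1

Write $\tau_i=\tau(t_i)$ and rescale the sets $F_i$ to the $z$ variable. Let $T$ be the first $\tau_i$ with $Z_{\tau_i}\in F_i$, and let $p=\mathbb P(T<\infty)$. Using (4), define
$$\nu^j_\tau=\mathbb P(T=\tau_j\mid Z_\tau=\cdot)\quad(\tau\ge\tau_j),\qquad W^s_\tau=\sum_{\tau_j\le s}\nu^j_\tau\quad(\tau\ge s).$$
We will show that a hit by the ODE forces $\sup_\tau O(\tau)$ or one of the following two variables to be large:
$$A=\sum_j\Big(\nu^j(\tau_j)+2\int_\delta^6\nu^j(\tau_j+r)\frac{dr}r\Big),\qquad G^2=\iint_{s<\tau}\dot W^s(\tau)^2\,ds\,d\tau.$$

*Step 1: moments.* Since $\mathbb E\nu^j(\tau)=\mathbb P(T=\tau_j)$, we have $\mathbb EA=(1+2\log(6/\delta))p$.

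Put $w_s=W^s_s$, which takes values in $[0,1]$. For $\tau_j\le s<\tau_{j+1}$, with $\tau_{n+1}=\infty$, we have $W^s_\tau=P_{\tau-\tau_j}w_{\tau_j}$. For $s$ off the grid, Lemma 1 gives
$$\int_s^\infty\mathbb E\dot W^s(\tau)^2d\tau\le\tfrac12\mathbb E|\nabla w_s|^2=-\tfrac14\frac d{ds}\mathbb Ew_s^2.$$
The nonnegative function $s\mapsto\mathbb Ew_s^2$ starts at zero and jumps at $\tau_j$ by at most $2\mathbb P(T=\tau_j)$. Its total decrease is therefore at most $2p$, and $\mathbb EG^2\le p/2$.

*Step 2: a pathwise inequality.* Suppose $z_{\tau_i}\in F_i$. Then $\sum_{j\le i}\nu^j(\tau_i)=1$ almost surely. Put $a_j=\tau_i-\tau_j$, so $a_j\ge\delta$ for $j<i$. The terms with $a_j>2$ sum to at most $O(\tau_i)$.

Let $\chi$ be continuous and piecewise linear, equal to $0$ at $0$, to $1$ on $[\delta,2]$, and to $0$ on $[3,\infty)$. Then
$$1\le O(\tau_i)+\nu^i(\tau_i)+\sum_{j<i}\chi(a_j)\nu^j(\tau_i).$$
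With $\omega(a,\ell)=\chi(a)(1-\ell/a)_+$, integration by parts gives
$$\chi(a_j)\nu^j(\tau_i)=\frac{\chi(a_j)}{a_j}\int_{a_j}^{2a_j}\nu^j(\tau_j+r)\,dr-\int_0^\infty\omega(a_j,\ell)\,\dot\nu^j(\tau_i+\ell)\,d\ell.$$
The first terms, together with $\nu^i(\tau_i)$, sum to at most $A$. In the second terms, write $\omega(a_j,\ell)=\int_0^{a_j}\partial_a\omega\,da$ and sum over $j$. The result is
$$-\int_0^\infty\!\!\int_0^\infty\partial_a\omega(a,\ell)\,\dot W^{\tau_i-a}(\tau_i+\ell)\,da\,d\ell\le\|\partial_a\omega\|_2\,G.$$

The kernel $\partial_a\omega$ is supported in $\ell\le a\le3$. There it equals $1/\delta$ for $a<\delta$, equals $\ell/a^2$ for $\delta<a<2$, and has modulus at most $1$ for $a>2$. Hence
$$\|\partial_a\omega\|_2^2\le\kappa:=3+\tfrac13\log(2/\delta).$$

*Step 3: conclusion.* Whatever the index $i$, a hit implies $1\le\sup_\tau O(\tau)+A+\sqrt\kappa\,G$. By Lemma 2 and Markov's inequality, its probability is at most
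$$10p+4\,\mathbb EA+16\kappa\,\mathbb EG^2\le\big(55+11\log(1/\delta)\big)p.\qquad∎$$

### C. Proof of Theorem 2

By monotone convergence, we may assume that $f$ is bounded and restrict $\tau$ to $[a,b]$ with integer endpoints. By scaling, take $\lambda=2e$. Assume $m=\mathbb Ef(X)>0$, and let $u_\tau(z)=\mathbb E[f(X)\mid Z_\tau=z]$.

*Step 1: a differential bound of Li–Yau type.* Put $y_x=z_\tau-e^\tau x$, so that
$$u(\tau)=\frac{\int f(x)e^{-|y_x|^2/2}\mu(dx)}{\int e^{-|y_x|^2/2}\mu(dx)}.$$
By (3), $\dot y_x=y_x-\bar\xi$. The exponent thus has derivative $-|y_x|^2+y_x\cdot\bar\xi\le|\bar\xi|^2/4$. The denominator has logarithmic derivative $-Q+|\bar\xi|^2$. Therefore
$$\frac d{d\tau}\log u(\tau)\le Q(\tau).\tag{5}$$

*Step 2: reduction to fast excursions.* Let $T$ be the first time in $[a,b]$ with $u_\tau(Z_\tau)\ge1$. By (1), $p=\mathbb P(T<\infty)\le m$. Take $O_\tau$ from Lemma 2, and set
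$$g_\tau=\min\{(u_\tau-1)_+,1\}\,(1-O_\tau).$$
Partition $[a,b]$ with spacing $1/(4d)$. By Theorem 1, (1), and Lemma 2, outside an event of probability $\lesssim m\log(2d)$ we have $u(\tau)\le2$ at every grid point and $O(\tau)<\frac12$ for all $\tau$.

Suppose that $u(\tau)$ nevertheless exceeds $2e$. By (5), there is an interval $J$ of length at most $1/(4d)$ on which $u\ge2$ and $\int_JQ\ge1$. On $J$ we have $g\ge\frac12$, so
$$\int_a^b(Q(\tau)-2d)_+\,g(\tau)^2d\tau\ge\tfrac18.\tag{6}$$
It remains to show that this integral has expectation $\lesssim m$.

*Step 3: an entropy bound.* The variational formula for entropy and Gross's logarithmic Sobolev inequality give
$$\int\psi\phi^2d\gamma\le2\int|\nabla\phi|^2d\gamma+\Big(\log\int e^\psi d\gamma\Big)\int\phi^2d\gamma.$$
For $\psi(y)=(|y|^2-2d)_+/4$, the logarithm is at most $(2/e)^{d/2}\le1$. Apply this to $\phi(y)=g_\tau(e^\tau x+y)$ and average over $x\sim\mu$. With Jensen's inequality, we get
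$$\mathbb E[(Q_\tau-2d)_+g_\tau^2]\le8\,\mathbb E|\nabla g_\tau|^2+4\,\mathbb Eg_\tau^2.$$

For the last term,
$$\mathbb Eg_\tau^2\le\mathbb P\big(u_\tau(Z_\tau)\ge1,\ T>\lfloor\tau\rfloor-1\big)\le\mathbb P(\tau-2<T\le\tau),$$
whose integral is at most $2p$.

For the gradient term, $|\nabla g_\tau|^2\le2|\nabla u_\tau|^2\mathbf 1_{u_\tau\le2}+2|\nabla O_\tau|^2$. The bounded martingale $u_\tau(Z_\tau)$ has quadratic variation $2|\nabla u_\tau|^2d\tau$. Itô's formula for $1-e^{-u}$ gives $\int_a^b\mathbb E[e^{-u_\tau}|\nabla u_\tau|^2]d\tau\le m$. Together with Lemma 2, this yields $\int_a^b\mathbb E|\nabla g_\tau|^2d\tau\lesssim m$.

By Markov's inequality, (6) has probability $\lesssim m$. ∎

### D. Proof of Proposition 1

Again take $f$ bounded. Given $Z_\tau$, the law of $\xi_\tau$ is 1-strongly log-concave on an affine subspace. By the Brascamp–Lieb inequality, its covariance satisfies $\Gamma_\tau\preceq I$. Its centered moments, and hence the spatial derivatives of $u_\tau$, are bounded. This justifies the differentiation and integration by parts below.

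Bayes' formula gives $\nabla u=-\operatorname{Cov}(f,\xi\mid Z)$ and $\Delta u=\operatorname{Cov}(f,|\xi-\bar\xi|^2\mid Z)$. The computation preceding (5) then shows that $\dot u=-\mathcal Au$, where $\mathcal A=\Delta-\bar\xi_\tau\cdot\nabla$. This operator is symmetric for the law of $Z_\tau$, whose score is $-\bar\xi_\tau$. The field (3) has Jacobian $\Gamma_\tau$, so
$$\frac d{d\tau}\mathbb E|\nabla u|^2=2\,\mathbb E\big[\nabla u\cdot(-\nabla\mathcal Au-\Gamma\nabla u)\big]\ge2\,\mathbb E\dot u^2-2\,\mathbb E|\nabla u|^2.$$

Since $\Gamma\preceq I$, we have $\mathbb E|\nabla u_\tau|^2\le\mathbb Ef^2$. The quadratic variation gives $2\int\mathbb E|\nabla u_\tau|^2d\tau\le\mathbb Ef^2$. Hence $\int_{\mathbb R}\mathbb E\dot u^2d\tau\le\mathbb Ef^2$. Finally,
$$\sup_\tau u(\tau)\le\sup_{k\in\mathbb Z}u(k)+\Big(\int_{\mathbb R}\dot u^2d\tau\Big)^{1/2}.$$
For the first term, use Theorem 1 with $\delta=1$ and (1) for $f^2$. For the second, use Markov's inequality. ∎

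### E. Proof of Corollary 1

The last step contributes at most $\mu(\mathcal S^c)\le p_{\rm SDE}\le\mathcal R$. The other steps are at least $1/N$ apart in $\tau$. Theorem 1 with $F_i=\mathcal M_{t_i}^{-1}(\mathcal S^c)$ gives part 1, and hence the $\log N$ bound in part 2. For $\varphi$ as in the definition of $\mathcal R$, an alarm implies $U_t\varphi\ge\varphi(\mathcal M_t)\ge1$. Theorem 2 gives the $\log(2d)$ bound.

For part 3, it suffices to treat one half-space $\{v\cdot x\le b\}$. Let $q$ be its violation probability. The cases $q=0$ and $q=1$ are trivial. Otherwise the tail of $v\cdot X$ is log-concave, so there is $\kappa>0$ with $\mathbb P(v\cdot X>y)\le qe^{-\kappa(y-b)}$ for all $y$. The convex function $\varphi(x)=(1+\kappa(v\cdot x-b))_+$ satisfies $\mathbb E\varphi^2\le2eq$. Apply Proposition 1. ∎

## Appendix B. Proofs for the Examples

Put $s_t=\sqrt{t^2+(1-t)^2}$ and $r(t)=\log(s_t/t)$.

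### A. Proof of Theorem 3

For $\mu=\gamma$, we have $x_t/s_t=x_0$, while $\widetilde X_t/s_t$ is a stationary OU process in the time $r(t)$. We begin in dimension one.

Choose $n$ with $4^n\le N/2<4^{n+1}$. To each word $w\in\{0,1\}^n$, assign an interval and a step:
$$I_w=\sum_lw_l2^{-l}+(0,2^{-n}),\qquad i(w)=\lceil N/2\rceil+\sum_lw_l4^{n-l}.$$
These steps have $t\in[\frac12,\frac34]$, where $|r'(t)|\asymp1$. Say that $w$ is *hit* if the normalized process lies in $I_w$ at step $i(w)$. The ODE hits some word with probability $\gamma((0,1))>\frac13$.

For the OU process, the expected number of hits is at most $1$. Condition on the path up to a hit of $w$, and let $w_l=0$. Consider the $2^{n-l}$ words that first differ from $w$ at position $l$. They come later by an OU time $\asymp4^{-l}$, and their intervals lie within $2^{1-l}$ of the current state. The transition density there is $\gtrsim2^l$, so these words contribute $\gtrsim1$ expected hits.

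Call $w$ *good* if it has at least $n/4$ zeros. After the first hit of a good word, $\gtrsim n$ further hits are expected. Such a hit therefore has probability $\lesssim1/n$. By Hoeffding's inequality, the intervals of the other words have total length at most $e^{-n/8}$. Thus the OU process hits some word with probability $\lesssim1/\log N$.

To obtain a single constraint, append $D$ Gaussian coordinates as a clock. Note that $\mathcal M_t(s_ty)=e^{-r(t)}y$. Put $c_i=e^{-r(t_i)}$, and let $\eta$ be one third of the smallest gap between these numbers. Define the open set
$$\mathcal S^c=\bigcup_w\Big\{(y,y')\in\mathbb R\times\mathbb R^D:\ y\in c_{i(w)}I_w,\ \big||y'|/\sqrt D-c_{i(w)}\big|<\eta\Big\}.$$
By the law of large numbers, $p_{\rm ODE}$ and $p_{\rm SDE}$ converge to the two hitting probabilities above as $D\to\infty$. ∎

### B. Simulating Different Noise Rates

A *labeled model* consists of a random pair $(X,L)\in\mathbb R^n\times\{0,1\}$ and a matrix $\Lambda=\operatorname{diag}(k_1,\dots,k_n)$ of positive integers. Let
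$$Y_r=e^{-r\Lambda}X+(I-e^{-2r\Lambda})^{1/2}\xi,$$
with $\xi\sim\gamma$ independent, and let $\rho_r$ be the density of $Y_r$ relative to $\gamma$. The model's trajectory solves $\dot y_r=-\Lambda\nabla\log\rho_r(y_r)$ and has the marginals of $Y_r$. As in (3), this field has linear growth.

The *forecast* at time $r$ is $\mathbb P(L=1\mid Y_r=y)$ evaluated at $y=y_r$. When $\Lambda=I$, this is ordinary flow matching, with $y_{r(t)}=x_t/s_t$.

Fix finitely many positive times. A sequence of models *approximates* a given model if $\mathbb P(L=1)$ converges and the forecasts at these times converge jointly in law.

**Lemma 3.** (a) For fixed $\Lambda$, weak convergence of $(X,L)$ implies approximation. (b) Every labeled model is approximated by models with $\Lambda=I$.

*Proof.* (a) The densities of $Y_r$, and of $Y_r$ on $\{L=1\}$, converge with their spatial derivatives, locally uniformly in $r>0$ and $y$. The limiting density of $Y_r$ is positive. Hence the vector fields and forecast functions converge locally uniformly. The laws at the first time converge in total variation. Continuous dependence for ODEs gives the claim.

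(b) By (a), we may assume that $X$ has density $F^l$ relative to $\gamma$ on $\{L=l\}$, where each $F^l$ is a positive constant plus a nonnegative $C_c^\infty$ function. Let $F=F^0+F^1$. With $H_k$ the orthonormal Hermite polynomials, define $\Pi:\mathbb R^{nK}\to\mathbb R^n$ by
$$\Pi_j(y)=K^{-1/2}\sum_{m=1}^KH_{k_j}(y_{jm}).$$
Then $\mathcal L\Pi_j=-k_j\Pi_j$, and the gradients $\nabla\Pi_j$ are orthogonal. As $K\to\infty$, the law of $\Pi$ under $\gamma$ tends to a standard Gaussian, and $|\nabla\Pi_j|^2\to k_j$ in $L^2(\gamma)$.

Take the model with $\Lambda=I$ and densities $F^l\circ\Pi$, multiplied by a common normalizing constant. This constant tends to $1$.

For $\Psi\in\{F,F^1\}$, let $\Psi_r$ solve $\partial_r\Psi_r=\sum_jk_j(\partial_{jj}-y_j\partial_j)\Psi_r$ with $\Psi_0=\Psi$. These functions are bounded above and away from zero, and have bounded derivatives, uniformly in $r$. The error $e_r=P_r(\Psi\circ\Pi)-\Psi_r\circ\Pi$ vanishes at $r=0$ and satisfies
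$$(\partial_r-\mathcal L)e_r=\sum_j(|\nabla\Pi_j|^2-k_j)\,(\partial_{jj}\Psi_r)\circ\Pi.$$
Thus $\frac12\frac d{dr}\|e_r\|_2^2+\|\nabla e_r\|_2^2\le o(1)\|e_r\|_2$. On bounded time intervals, it follows that $\sup_r\|e_r\|_2\to0$ and $\int\|\nabla e_r\|_2^2dr\to0$.

The trajectory of the new model has uniformly bounded density relative to $\gamma$. Along it,
$$\frac d{dr}\Pi_j(y_r)=-\frac{\nabla\Pi_j\cdot\nabla P_r(F\circ\Pi)}{P_r(F\circ\Pi)}(y_r)=-k_j\,\partial_j\log F_r(\Pi(y_r))+\varepsilon_j(r),$$
where $\int\mathbb E|\varepsilon_j(r)|dr\to0$. At the first fixed time, the law of $\Pi(y_r)$ tends to $F_r\gamma$. Since $\nabla\log F_r$ is uniformly Lipschitz, Grönwall's inequality shows that $\Pi(y_r)$ converges in law to the original trajectory. The new forecasts equal $(F^1_r/F_r)(\Pi(y_r))$ up to errors that tend to zero in probability. ∎

### C. Proof of Theorem 4

We construct a Gaussian model whose estimate of a hidden variable changes sign while its posterior variance stays small.

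*Step 1: the model.* Set
$$\epsilon=\frac{20}{\log N},\qquad\eta=\frac{45}{\sqrt{\log N}},\qquad\Lambda=\operatorname{diag}(1,\dots,n),\qquad \mathsf D(\theta)=\operatorname{diag}(\theta^k)_{k\le n}.$$
Let $\mathsf B$ be the $2\times n$ matrix with columns $(\epsilon/\sqrt k,\sqrt k)^\top$, where $n\ge2$. Choose $c$ with $\mathsf Bc=e_1$, and let $\mathsf P$ be the orthogonal projection onto $\ker\mathsf B$.

For independent standard Gaussians $G\in\mathbb R$ and $G',G''\in\mathbb R^n$, and $M>0$, put
$$V_\theta=cG+\sqrt M\,\mathsf PG'+\mathsf D(\theta)^{1/2}G'',\qquad X=\mathsf D(\tfrac12)^{-1/2}V_{1/2},\qquad L=\mathbf 1_{|G|\le\eta}.$$
Then $\mathbb P(L=1)\le\eta\sqrt{2/\pi}<36/\sqrt{\log N}$.

Use the time $\theta=e^{2r}/2$, and let dots now denote $\theta$-derivatives. The pair $(G,\mathsf D^{1/2}Y_r)$ has the law of $(G,V_\theta)$, and $V_\theta$ has covariance $\mathsf C=cc^\top+M\mathsf P+\mathsf D$. The rescaled trajectory $v=\mathsf D^{1/2}y_r$ solves $\dot v=\frac12\dot{\mathsf D}\mathsf C^{-1}v$. Hence $\zeta=\mathsf C^{-1}v$ satisfies
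$$\dot\zeta=-\tfrac12\mathsf C^{-1}\dot{\mathsf D}\zeta,\qquad\zeta\sim\mathcal N(0,\mathsf C^{-1}).$$
Along the trajectory, the posterior of $G$ is $\mathcal N(c^\top\zeta,\,1-c^\top\mathsf C^{-1}c)$.

*Step 2: reduction to the plane.* As $M\to\infty$, block inversion gives $\mathsf C^{-1}\to\mathsf B^\top\Sigma^{-1}\mathsf B$, where $\Sigma=e_1e_1^\top+\mathsf B\mathsf D\mathsf B^\top$. The limiting process is $\zeta=\mathsf B^\top\chi$, with
$$\dot\chi=-\tfrac12\Sigma^{-1}\dot\Sigma\chi,\qquad\chi\sim\mathcal N(0,\Sigma^{-1}).$$
The posterior of $G$ becomes $\mathcal N(\chi_1,\,1-(\Sigma^{-1})_{11})$.

Now let $n\to\infty$, and put $\ell=-\log(1-\theta)$. Locally uniformly on $0<\theta<1$, together with derivatives,
$$\Sigma\to\begin{pmatrix}1+\epsilon^2\ell&\frac{\epsilon\theta}{1-\theta}\\[2pt]\frac{\epsilon\theta}{1-\theta}&\frac\theta{(1-\theta)^2}\end{pmatrix}=\mathsf R\mathsf R^\top,\qquad \mathsf R=\begin{pmatrix}\sqrt a&\epsilon\sqrt\theta\\0&\frac{\sqrt\theta}{1-\theta}\end{pmatrix},\qquad a=1+\epsilon^2(\ell-\theta).$$
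In this limit, $q=\mathsf R^\top\chi$ is standard Gaussian. It solves $\dot q=\frac12(\mathsf J^\top-\mathsf J)q$, where $\mathsf J=\mathsf R^{-1}\dot{\mathsf R}$ is upper triangular and
$$\mathsf J_{12}=\frac{\mathsf R_{22}}{\mathsf R_{11}}\,\frac d{d\theta}\frac{\mathsf R_{12}}{\mathsf R_{22}}=-\frac{\epsilon\sqrt\theta}{(1-\theta)\sqrt a}.$$
So $q$ rotates in a fixed direction at angular speed $\frac\epsilon2\sqrt{\theta/a}$ per unit of $\ell$. The posterior of $G$ is $\mathcal N(q_1/\sqrt a,\,1-1/a)$.

*Step 3: a half-turn.* In the original time, $\ell=\log\frac{2t^2}{2t-1}$. Consider the steps with $t_i\in[\frac12+N^{-1/2},\frac34]$. Their $\ell$-values span $\frac12\log N-O(1)$, with gaps at most $N^{-1/2}$. On this range, $\theta\ge\frac12$ and $1<a\le1+200/\log N$.

The total angle is therefore at least $5/\sqrt2-o(1)$, which exceeds $\pi$ for large $N$. Hence $q_1$ crosses zero, and at some step $|q_1|\le|q|N^{-1/2}$. With probability tending to one, the posterior mean at that step has modulus at most $2/\sqrt{\log N}$. The posterior standard deviation is at most $\sqrt{200/\log N}$. Thus $[-\eta,\eta]$ contains three standard deviations on each side of the mean, and the forecast exceeds $0.997$.

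*Step 4: return to flow matching.* Fix a large $N$. The strict inequalities
$$\mathbb P(L=1)<40/\sqrt{\log N},\qquad\mathbb P(\text{some forecast at these steps exceeds }0.99)>0.99$$
persist under sufficiently close approximation, because the second event is open. They therefore hold for some finite $n$ and $M$. By Lemma 3(b), they hold for a model with $\Lambda=I$. By Lemma 3(a), we may also truncate $X$ to have compact support.

Finally, replace $X$ by $(X,\sigma L)$. As $\sigma\to0$, this converges to $(X,0)$, which has the same forecasts as $X$. So the inequalities hold for some $\sigma>0$. Let $\mu$ be the law of $(X,\sigma L)$, and let $f$ be the last coordinate divided by $\sigma$. Then $f(X_1)=L$, and $f(\mathcal M_t(x_t))$ is exactly the forecast. ∎
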